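# Seven Objectives Are Free, Eight Are Not: Near-Minimax Regret under Predictable Preferences in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-objective reinforcement learning (MORL) in linear MDPs when an adversary announces a preference over $m$ objectives before each episode. Hu and Yu (2026) prove regret $\tilde O(d^{3/2}H^2\sqrt K)$ for this protocol and claim the single-objective minimax rate $\tilde O(d\sqrt{H^3K})$ for every $m$. We show that this rate is attainable **if and only if $m\le7$**. Let $\gamma_m=\frac{\max\{m-7,0\}}{4(m-1)}$. For every fixed $m\ge2$ we give an algorithm with regret $\tilde O(dH^{3/2+\gamma_m}\sqrt K)$, plus a polynomial burn-in, against any predictable preference sequence. For $m\ge8$ we prove a lower bound of $\Omega(dH^{3/2+\gamma_m/2}\sqrt K)$. The upper bound splits optimal values according to caps of the convex set of attainable returns, and controls each part through the stability of the Brunn–Minkowski inequality.

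## 1. Introduction

An agent that serves many users must plan for a new trade-off in every episode. The dynamics do not change, so transitions collected for one user should help all the others. We ask whether this reuse makes changing preferences as easy as a fixed reward.

Hu and Yu (2026) formulate the problem for linear MDPs of dimension $d$ and horizon $H$, played for $K$ episodes. Their Theorem 6.2 gives regret $\tilde O(d^{3/2}H^2\sqrt K)$, and their Theorem 6.4 gives the lower bound $\Omega(d\sqrt{H^3K})$. Their Corollary 6.3 asserts a matching upper bound, but its proof has a gap. It imports a bound on the sum of exploration bonuses from Hu et al. (2022), whose variance weights and monotone value estimates refer to one fixed reward. A transition with low variance for one preference can have high variance for the next.

**Contributions.**

- **(M1) Geometry.** We decompose optimal values into pieces and bound how much each piece fluctuates along a trajectory (Theorem 4.1).
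- **(M2) Upper bound.** For every fixed $m$ we improve the leading term of their Theorem 6.2 in both $d$ and $H$. For $m\le7$ the result is minimax optimal up to logarithms (Theorem 6.1).
- **(M3) Lower bound.** For $m\ge8$ we improve their lower bound by a power of $H$, so their Corollary 6.3 is false in that range (Theorem 6.2).

| Leading term | Proved by Hu and Yu | This paper |
|---|---|---|
| Upper bound, $m\le7$ | $d^{3/2}H^2\sqrt K$ | $dH^{3/2}\sqrt K$ (optimal) |
| Upper bound, fixed $m\ge8$ | $d^{3/2}H^2\sqrt K$ | $dH^{3/2+\gamma_m}\sqrt K$, with $\gamma_m<1/4$ |
| Lower bound, fixed $m\ge8$ | $dH^{3/2}\sqrt K$ | $dH^{3/2+\gamma_m/2}\sqrt K$ |

**Roadmap.** Sections 2 and 3 cover earlier work and the model. Section 4 develops the geometry, Section 5 gives the algorithm, and Section 6 states the results. Proofs are in the appendices.

## 2. Related Work & Protocol Alignment

For a fixed reward, LSVI-UCB has regret $\tilde O(d^{3/2}H^2\sqrt K)$ (Jin et al., 2020), and global optimism gives $\tilde O(dH^2\sqrt K)$ (Zanette et al., 2020). He et al. (2023) and Agarwal et al. (2023) reach $\tilde O(d\sqrt{H^3K})$, matching the lower bound of Zhou et al. (2021). Zhao et al. (2026) give a variance-dependent version. These sharp analyses all use a single optimal value function.

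Wu et al. (2021) study adversarial preferences in tabular MDPs. Amani et al. (2022) study announced tasks in linear MDPs, with $H^2$ dependence on the horizon. Sharp multi-reward sample complexities are known in tabular models (Chen and Zhang, 2026; Wang, 2026). Wang's analysis is the closest in spirit to ours: it chains value increments across scales and bounds their variance by a one-sided Bellman inequality. We chain over cap volumes instead.

Several ingredients are borrowed:

- coordinate-wise reward regression (Hu and Yu, 2026);
- reward-free warm-up (Wang et al., 2020) and reference–advantage splitting (Zhang et al., 2020);
- leverage-capped regression at several levels (Zhao et al., 2023; Jun and Kim, 2024);
- hypercube perturbations for lower bounds (Zhou et al., 2021).

Our cells follow the cap coverings of Ewald et al. (1970) and Bárány and Larman (1988). Volume duality between caps and sets of directions is used in polytope approximation (Arya et al., 2012).

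## 3. Model and Protocol

The state and action spaces are finite, and each episode starts from an unknown distribution $\rho$. Known features satisfy $\|\phi_h(s,a)\|\le1$, and
$$\bar r_{h,i}=\langle\phi_h,\theta_{h,i}\rangle\in[0,1],\qquad P_hf=\langle\phi_h,\mu_h(f)\rangle,$$
where $\|\theta_{h,i}\|\le\sqrt d$ and $\|\mu_h(f)\|\le\sqrt d\|f\|_\infty$.

Before episode $k$ the learner sees a preference $w_k$ in the simplex $\Delta_m$. It is *predictable*: it may depend arbitrarily on earlier episodes. Each step reveals the next state and a reward vector in $[0,1]^m$ with conditional mean $\bar r_h(s,a)$. Let $x(\pi)$ be the expected return vector of $\pi$, let $V^\pi(w)=\langle w,x(\pi)\rangle$, and let $V^*=\max_\pi V^\pi$. The regret is
$$\mathrm{Reg}(K)=\sum_{k\le K}\big(V^*(w_k)-V^{\pi_k}(w_k)\big).$$

Let $\mathcal C_h(s)$ be the compact convex set of expected returns attainable from state $s$ at stage $h$, with $\mathcal C_{H+1}(s)=\{0\}$. In terms of Minkowski sums,
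$$\mathcal C_h(s)\supseteq\bar r_h(s,a)+\sum_{s'}P_h(s'\mid s,a)\,\mathcal C_{h+1}(s').\tag{1}$$
The deployable return set is $\mathcal C^*=\sum_s\rho(s)\mathcal C_1(s)$. Write $\sigma_A$ for the support function of $A$, so that $V^*_{u,h}(s)=\sigma_{\mathcal C_h(s)}(u)$. Write $|A|$ for volume and $d_\infty(A,A')=\sup_{\|u\|_1=1}|\sigma_A(u)-\sigma_{A'}(u)|$.

Throughout, $m\ge2$ is fixed, and $c,C>0$ denote constants that depend only on $m$.

## 4. Cap Geometry of Deployable Return Sets

### 4.1. Caps and pieces

Fix a nonempty compact convex set $\mathcal R\subseteq[0,1]^m$. In the algorithm it will estimate $\mathcal C^*/H$. Let $B$ be the Euclidean unit ball and put $B_0=\mathcal R+B$. Let $\mathfrak K$ be the family of bodies $E+B_0$ with $E\subseteq[0,1]^m$ nonempty, compact and convex. We attach to each state the body
$$A_h(s)=\mathcal C_h(s)/H+B_0\in\mathfrak K.$$

The *$u$-depth* of $x$ in $A$ is $\sigma_A(u)-\langle u,x\rangle$. The *cap* $A[u,t]$ consists of the points of $A$ with $u$-depth at most $t$. For $w\in\Delta_m$ define $q_w^v(A)$ and $g_w^v(A)$ by
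$$|\{x\in A:\langle w,x\rangle\ge q_w^v(A)\}|=v,\qquad g_w^v=q_w^v-q_w^{2v}.$$

Fix a small constant $v_0$, and let $v$ range over $v_0/2,v_0/4,\dots,v_*$. For a power of two $\eta$, let $\psi_\eta$ be the tent function that equals $\eta$ at $\eta$ and vanishes outside $(\eta/2,2\eta)$. Then $\sum_\eta\psi_\eta(g)=g$ for $g>0$. The *piece* of volume $v$ and scale $\eta$ is
$$f_w^{v,\eta}(A)=\psi_\eta(g_w^v(A)).$$
By Lemma B.1(b), only scales with $cv\le\eta\le Cv^{2/(m+1)}$ occur, and we keep only those. Thus
$$q_w^{v_*}=q_w^{v_0}+\sum_{v,\eta}f_w^{v,\eta},\qquad 0\le\sigma_A(w)-q_w^{v_*}(A)\le Cv_*^{2/(m+1)}.\tag{2}$$

### 4.2. Preference cells

At scale $\eta$ put $\tau=\lambda\eta$, where the constant $\lambda$ is fixed in Appendix B.1. Define the norm
$$N_{A,w}(z)=\tau^{-1}\max_{x,y\in A[w,\tau]}\langle z,x-y\rangle,\qquad N_w=N_{B_0,w}.$$
We partition a finite set $\mathcal W\subset\Delta_m$ greedily into *cells*. Pick an unassigned center $w_\Omega$, and let its cell $\Omega$ consist of all unassigned $w$ with $N_{w_\Omega}(w-w_\Omega)\le1/(48m)$.

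### 4.3. Fluctuation bounds

Along a trajectory of $\pi$, let $s'_{h+1}$ be a second, independent draw from $P_h(\cdot\mid s_h,a_h)$. For a function $J$ of two bodies, put
$$T_\pi[J]=\mathbb E_\pi\sum_{h\le H}J\big(A_{h+1}(s_{h+1}),A_{h+1}(s'_{h+1})\big).$$
Write $\Delta f(A,A')=f(A)-f(A')$.

**Theorem 4.1.** *Let $f_w=f_w^{v,\eta}$ and $L=\log(1/\eta)$, and use the cells of scale $\eta$. Every policy $\pi$ satisfies:*

1. $T_\pi[\max_{w\in\mathcal W}(\Delta q_w^{v_0})^2]\le C$.
2. $T_\pi[(\Delta f_w)^2]\le C\eta$ *for every $w$.*
3. $T_\pi[\sum_\Omega\max_{w\in\Omega}(\Delta f_w)^2]\le CL\eta^2/v$.
4. *If $d_\infty(\mathcal R,\mathcal C^*/H)\le\eta$ and $\pi$ is $H\eta$-optimal for some preference in $\Omega$, then*
$$T_\pi\Big[\max_{w\in\Omega}(\Delta f_w)^2\Big]\le CL\eta^2\,v/\eta^{(m+1)/2}.$$

Part 3 governs data pooled over all preferences, and part 4 governs data from a preference's own cell. Regret depends on the product of the two bounds, which is $CL^2\eta^{(7-m)/2}$. This exponent produces the threshold.

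## 5. Protocol-safe Algorithm

**Parameters.** Put $\iota=\log(4dHK/\delta)$ and $Z=\lceil2dH\iota\rceil$. Let $\mathcal W$ be a $Z^{-10}$-net of $\Delta_m$ in $\ell_1$ with at most $Z^C$ points. Let $v_*$ be the first volume with $v_*^{2/(m+1)}\le Z^{-10}$. There are then at most $C\iota^2$ pieces.

Choose a large constant $c_1$, and then a large integer constant $c_2$. Set
$$\Pi=Z^{c_2},\qquad K_0=\Pi^{20},\qquad\beta=c_1dH\iota^2,\qquad\beta_r=c_1\sqrt{d\iota}.$$
In particular, $\Pi$ exceeds $Z^{10}$, $|\mathcal W|$, $1/v_*$ and every $1/\eta$.

Write $\phi_{k,h}=\phi_h(s_{k,h},a_{k,h})$ and $\Lambda_{k,h}=I_d+\sum_{j<k}\phi_{j,h}\phi_{j,h}^\top$, and abbreviate $\|\phi\|_k=\|\phi\|_{\Lambda_{k,h}^{-1}}$. Let $\hat\mu_{k,h}(f)$ and $\hat\theta_{k,h,i}$ be the corresponding ridge estimates, with $\hat\theta_{k,h}(u)=\sum_iu_i\hat\theta_{k,h,i}$. Every episode computes $Q_{k,h}$ backward from $V_{k,H+1}=0$, sets $V_{k,h}=\max_aQ_{k,h}$, and acts greedily.

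### 5.1. Warm-up

For $k\le K_0$, ignore the preference and use
$$Q_{k,h}=\mathrm{clip}_{[0,H]}\big(\phi^\top\hat\mu_{k,h}(V_{k,h+1})+5\beta\|\phi\|_k\big).$$
Afterwards, for $\|u\|_1=1$, define $\hat V_{u,H+1}=0$ and
$$\hat V_{u,h}=\mathrm{clip}_{[-H,H]}\max_a\phi^\top\big(\hat\theta_{K_0+1,h}(u)+\hat\mu_{K_0+1,h}(\hat V_{u,h+1})\big).$$
Let $\hat{\mathcal C}_h(s)\subseteq[0,H]^m$ be a nonempty compact convex set whose support function is uniformly closest to $u\mapsto\hat V_{u,h}(s)$. Put
$$\mathcal R=\frac1{HK_0}\sum_{k\le K_0}\hat{\mathcal C}_1(s_{k,1}),\qquad\hat A_h(s)=\hat{\mathcal C}_h(s)/H+B_0.$$
The regression targets are
$$\hat F^{v,\eta}_{w,h}(s)=Hf_w^{v,\eta}(\hat A_h(s)),\qquad\hat F^{\rm top}_{w,h}(s)=H\big(q_w^{v_0}(\hat A_h(s))-\sigma_{B_0}(w)\big).$$
The top piece is given scale $1$ and the single cell $\mathcal W$.

### 5.2. Capped regression

Let $\bar w_k\in\mathcal W$ be nearest to $w_k$. The data sets are $I_{\rm all}=\{k>K_0\}$ and $I_\Omega=\{k>K_0:\bar w_k\in\Omega\}$. The levels are $b=2^{-i}$ for $0\le i\le\lceil\frac12\log_2K\rceil$. For each stage $h$, data set $I$ and level $b$, define
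$$\Sigma_k^{I,b}=b^2I_d+\sum_{j\in I,\,j<k}\omega_j\phi_{j,h}\phi_{j,h}^\top,\qquad\omega_j=\min\Big\{1,\ b^2\big/\|\phi_{j,h}\|^2_{(\Sigma_j^{I,b})^{-1}}\Big\},$$
$$\hat\mu_k^{I,b}(f)=(\Sigma_k^{I,b})^{-1}\sum_{j\in I,\,j<k}\omega_j\phi_{j,h}f(s_{j,h+1}),$$
$$\hat R_k^I(f)=\sum_{j\in I,\,j<k}\big(f(s_{j,h+1})-\phi_{j,h}^\top\hat\mu_k^{I_{\rm all},1}(f)\big)^2.$$
Our upper estimate of $P_hf$ is
$$\mathrm{UCB}(f)=\min_{I,b}\Big\{\phi^\top\hat\mu_k^{I,b}(f)+\beta^{I,b}(f)\|\phi\|_{(\Sigma_k^{I,b})^{-1}}\Big\},$$
with the data sets and radii specified next.

### 5.3. Planning

For $k>K_0$, write $V_{k,h+1}$ as the sum of all pieces $\hat F_{\bar w_k,h+1}$ and a residual.

- For a piece of scale $\eta$, use $I_{\rm all}$ and $I_\Omega$, where $\Omega\ni\bar w_k$. The radius is
$$\beta^{I,b}(f)=c_1\sqrt\iota\,\min\Big\{b\sqrt{\hat R_k^I(f)+Z^2},\ \eta H\sqrt d\Big\}.$$
- For the residual, use $I_{\rm all}$ with radius $c_1b\sqrt K$.

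Add these upper estimates and clip the sum to the interval $\phi^\top\hat\mu_{k,h}(V_{k,h+1})\pm\beta\|\phi\|_k$. Call the result $U_{k,h}$, and set
$$Q_{k,h}=\mathrm{clip}_{[0,H-h+1]}\big(\phi^\top\hat\theta_{k,h}(w_k)+\beta_r\|\phi\|_k+U_{k,h}\big).$$

## 6. Main Results

### 6.1. Online regret under predictable preferences

**Theorem 6.1** (Upper bound). *For every predictable sequence in $\Delta_m$, with probability at least $1-\delta$, the algorithm of Section 5 satisfies*
$$\mathrm{Reg}(K)\le C\iota^5\,dH^{3/2+\gamma_m}\sqrt K+(2dH\iota)^C.$$

### 6.2. Lower bound and threshold

**Theorem 6.2** (Lower bound). *Let $m\ge8$, $H\ge C$, $d\ge\sqrt H$ and $K\ge d^2H^4$. For every algorithm there are a linear MDP and a deterministic preference sequence with*
$$\mathbb E\,\mathrm{Reg}(K)\ge c\,dH^{3/2+\gamma_m/2}\sqrt K.$$
*This holds even if the learner knows the rewards and the entire sequence.*

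**Corollary 6.3** (Sharp threshold). *A guarantee of the form $d\sqrt{H^3K}\,\mathrm{poly}(\iota)+\mathrm{poly}(d,H,\iota)$ is attainable if and only if $m\le7$. In that case its leading term is optimal up to logarithms.*

*Proof.* For $m\le7$, combine Theorem 6.1 with the single-objective lower bound (Hu and Yu, 2026, Theorem 6.4). For $m\ge8$, apply Theorem 6.2 with $d=\lceil\sqrt H\rceil$, $K$ a sufficiently large fixed power of $H$, and $\delta=1/K$. Then let $H\to\infty$. ∎

## 7. Discussion and Limitations

**Summary.** With at most seven objectives, adapting to the whole simplex costs only logarithmic factors in the leading regret term. With eight or more, it costs a power of the horizon.

**Limitations.** For $m\ge8$ the excess exponent is determined only within a factor of two. Our constants grow quickly with $m$, so the logarithmic dependence on $m$ in Hu and Yu's Theorem 6.2 remains useful when there are many objectives. The burn-in is a polynomial of high degree, and we make no claim about running time. The lower bound uses exponentially many actions.

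## A. External Tools

**Theorem A.1** (Figalli, Maggi and Pratelli, 2009). *Let $E,F\subset\mathbb R^m$ be convex bodies with volume ratio $\varsigma\ge1$. Let $\mathsf a=\min_x|E\triangle(x+tF)|/|E|$, where $|tF|=|E|$. Then*
$$|E+F|^{1/m}\ge\big(|E|^{1/m}+|F|^{1/m}\big)\big(1+c\,\mathsf a^2\varsigma^{-1/m}\big).$$

Put $\mathrm{dist}(E,F)=\min_x|E\triangle(F+x)|/\max\{|E|,|F|\}$. The theorem implies
$$\mathrm{dist}(E,F)^2\le C\log\frac{|(E+F)/2|}{\sqrt{|E||F|}}.\tag{3}$$
Indeed, if $\varsigma\ge2$, the logarithm is at least $c$ by strict AM–GM. Otherwise it is at least $c(\mathsf a^2+(\varsigma-1)^2)$, while $\mathrm{dist}\le\mathsf a+\varsigma-1$.

We also use the Brunn–Minkowski and Prékopa–Leindler inequalities, and three classical facts about a convex body $E\subset\mathbb R^m$.

- **Centroid.** A nonnegative affine function on $E$ is at most $m+1$ times its value at the centroid.
- **Slab.** A slab covering a fraction $t$ of the width of $E$ contains at most a fraction $mt$ of its volume.
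- **Polar.** By John's theorem, $c\le|E|\,|(E-E)^\circ|\le C$.

**Lemma A.2** (Multiplicative Chernoff bound). *Let $Y_k\in[0,\bar Y]$ be adapted. With probability at least $1-2e^{-L}$, each of $\sum_{k\le K}Y_k$ and $\sum_{k\le K}\mathbb E[Y_k\mid\text{past}]$ is at most twice the other plus $2\bar YL$.*

**Lemma A.3** (Self-normalized bounds). *Let $x_t$ be predictable with $\|x_t\|\le1$, and let $\varepsilon_t$ be martingale differences bounded by $\bar\varepsilon$. Let $\Sigma_t=b^2I_d+\sum_{j\le t}x_jx_j^\top$ with $1/(2\sqrt K)\le b\le1$, and assume $\|x_t\|_{\Sigma_{t-1}^{-1}}\le b$. Put $S_t=\|\sum_{j\le t}x_j\varepsilon_j\|_{\Sigma_t^{-1}}$. For $L\ge1$, with probability at least $1-3Ke^{-L}$, all $t\le K$ satisfy*
$$S_t\le C\bar\varepsilon\sqrt{d\iota+L},\qquad S_t\le Cb\Big(\sqrt{L\textstyle\sum_{j\le t}\varepsilon_j^2}+\bar\varepsilon L\Big).$$

*Proof.* The first bound is Theorem 1 of Abbasi-Yadkori et al. (2011). The second is an empirical variant of an inequality of Zhao et al. (2023), which we prove directly.

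Fix $0<\alpha\le1/(2b\bar\varepsilon)$ and let $Y_t=\sqrt{1+\alpha^2S_t^2}$. We have $S_t^2\le S_{t-1}^2+2g_t\varepsilon_t+b^2\varepsilon_t^2$ for a predictable $g_t$ with $|g_t|\le bS_{t-1}$. By concavity of the square root,
$$Y_t\le Y_{t-1}+X_t+\tfrac12\alpha^2b^2\varepsilon_t^2,\qquad X_t=\alpha^2g_t\varepsilon_t/Y_{t-1},\qquad|X_t|\le\alpha b|\varepsilon_t|\le\tfrac12.$$
Since $e^{x-x^2}\le1+x$ for $|x|\le\frac12$, Ville's inequality gives $\sum X_j\le\sum X_j^2+L$ at all times, except with probability $e^{-L}$. Hence $S_t\le(1+L)/\alpha+\frac32\alpha b^2\sum\varepsilon_j^2$. Take a union bound over $\alpha=2^{-i}/(2b\bar\varepsilon)$ for $0\le i\le\lceil\log_2K\rceil$, and optimize. ∎

## B. Proofs for New Claims

### B.1. Elementary cap estimates

Let $\mathcal U=\{u:1/(2\sqrt m)\le\|u\|\le2\}$, which contains $\Delta_m$. Put $\lambda_0=27m$. Choose $\lambda\ge1$ with $\lambda\ge32(m+1)(\lambda_0+m\log\lambda)$, and put $\lambda_1=2m\lambda_0e^{\lambda_0}\lambda^m$. Take $v_0\le\min\{1,|B|/6\}$ so small that $\tau\le1/\sqrt m$ for every piece $f^{v,\eta}$.

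We often use that depth is additive: the depth of $x+x'$ in $A+A'$ is the sum of the two depths.

**Lemma B.1.** *Let $A\in\mathfrak K$, $w\in\Delta_m$, $u\in\mathcal U$ and $v\le v_0$. Write $D(v)=\sigma_A(w)-q_w^v(A)$.*

(a) *For $z\ge1$, the cap $A[u,zt]$ lies in a translate of $zA[u,t]$. Hence $D(2v)\ge2^{1/m}D(v)$.*

(b) *$|A[u,t]|\ge ct^{(m+1)/2}$ for $t\le1$, and $cv\le g_w^v(A)\le D(2v)\le Cv^{2/(m+1)}$.*

(c) *$D$ is $4D(v)/v$-Lipschitz on $[v/2,3v]$.*

(d) *Let $A'$ be a convex body. Suppose $A\triangle A'$ has volume at most $\alpha v$ in the halfspace $\langle w,x\rangle\ge q_w^{3v}(A)$, where $\alpha\le1/2$. Then $|q_w^r(A)-q_w^r(A')|\le4\alpha D(v)$ for $r\in\{v,2v\}$.*

(e) *If $N_{A,w}(u-w)\le1/16$, then a point of $A$ with $w$-depth $t$ has $u$-depth within $\frac18\max\{\tau,t\}$ of $t$.*

*Proof.* (a) Contract the larger cap toward a point of depth zero.

(b) The cap contains a translate of $B[u,t]$. A slab of $A$ with $w$-thickness $g$ has volume at most $Cg$.

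(c) The marginal density of $\langle w,x\rangle$ on $A$ is log-concave. The function $1/D'(r)$ is this density at depth $D(r)$, and its derivative in $r$ is the logarithmic derivative of the density in depth. So $1/D'$ is concave and nonnegative on $(0,|A|)$. This gives $D'(r')\le2D'(r)$ for $r\le r'\le|A|/2$. Average over $r\in(0,v/2)$.

(d) We have $q_w^{r+\alpha v}(A)\le q_w^r(A')\le q_w^{r-\alpha v}(A)$. Apply (c).

(e) Let $p\in A$ have $w$-depth zero and $x\in A$ have $w$-depth $t$. Convexity gives $|\langle u-w,x-p\rangle|\le\max\{\tau,t\}/16$. Since this holds for every $x$, the $u$-depth of $p$ is at most $\tau/16$. Add the two errors. ∎

By (a) and (e), the norms $N_w$ and $N_{w_\Omega}$ agree within a factor $2$ whenever $w\in\Omega$.

Fix a piece $(v,\eta)$. Call $(A,w)$ *active* if $f_w(A)\ne0$. In that case (a) and (c) give
$$\eta/2\le D(2v)\le D(3v)\le\lambda_0\eta,\qquad|A[w,\lambda_1\eta]|\le Cv.\tag{4}$$

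### B.2. Potentials and a local stability lemma

A *potential of slope $u$* is a functional $\Phi$ that is monotone under inclusion, is concave under Minkowski combinations, and satisfies $\Phi(A+x)=\Phi(A)+\langle u,x\rangle$. With $A''=(A+A')/2$, its *deficit* is
$$\mathrm{def}_\Phi(A,A')=\Phi(A'')-\tfrac12\Phi(A)-\tfrac12\Phi(A')\ge0.$$
By Jensen's inequality and (1), the conditional mean of $\Phi(A'')$ at stage $h$ is at most $\Phi(A_h(s_h))-\langle u,\bar r_h(s_h,a_h)\rangle/H$. Telescoping gives
$$T_\pi[\mathrm{def}_\Phi]\le\mathbb E\,\Phi(A_1(s_1))-\Phi(B_0)-\langle u,x(\pi)\rangle/H.\tag{5}$$

By Brunn–Minkowski, $\log|A|$ and $q_w^v$ are potentials, of slopes $0$ and $w$. The functional
$$\Phi_u(A)=\sigma_A(u)+\eta\log|A[u,\tau]|$$
is a potential of slope $u$. It is concave because a combination of caps lies in the cap of the combination. For monotonicity, let $A\subseteq A'$ and $t=\sigma_{A'}(u)-\sigma_A(u)$. Then $|A[u,\tau]|\le(1+t/\tau)^m|A'[u,\tau]|$, and $\eta m/\tau\le1$.

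Lemma B.1(b) gives $|\Phi_u(A)-\sigma_A(u)|\le C\eta L$ on $\mathfrak K$ for $u\in\mathcal U$. So (5) yields
$$T_\pi[\mathrm{def}_{\Phi_u}]\le\big(\sigma_{\mathcal C^*}(u)-\langle u,x(\pi)\rangle\big)/H+C\eta L.\tag{6}$$

Say that $u\in\mathcal U$ *sees* $(A,w)$ if
$$A[w,\lambda_0\eta]\subseteq A[u,\tau/4]\quad\text{and}\quad A[u,\tau]\subseteq A[w,\lambda_1\eta].$$

**Lemma B.2.** *Let $A,A'\in\mathfrak K$. If $(A,w)$ is active and $u$ sees it, then $(\Delta f_w)^2\le C\eta\,\mathrm{def}_{\Phi_u}(A,A')$.*

*Proof.* Let $O=A[u,\tau]$ and $O'=A'[u,\tau]$. By (3), the deficit is at least $c\eta\,\mathrm{dist}(O,O')^2$. It therefore suffices to prove $|\Delta f_w|\le C\eta\,\mathrm{dist}(O,O')$. Since $0\le f_w\le\eta$, we may assume this distance is below a small constant.

By (4), $3v\le|O|\le Cv$. Translating $A'$ does not change $f_w(A')$. We may thus arrange that $|O\triangle O'|=\alpha v$, with $\alpha\le C\,\mathrm{dist}(O,O')$ and $\alpha<3^{-m}$.

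Let $E$ and $E'$ be the parts of $A$ and $A'$ in the halfspace $\langle w,x\rangle\ge q_w^{3v}(A)$. Then $E\subseteq A[u,\tau/4]$, so
$$|E\triangle(E'\cap O')|\le\alpha v.\tag{7}$$
We claim that $E'\subseteq O'$. Measure all $u$-depths relative to $A$, and let $\mathcal P$ be the halfspace of depth at most $\tau/2$.

First, $A'\cap\mathcal P\subseteq O'$. Otherwise $O'\subseteq\mathcal P$. The width of $A$ in direction $u$ is at least $\tau$, so $O$ has a point of depth $\tau$. Contracting $O$ by $1/2$ toward that point gives $|O\setminus\mathcal P|\ge2^{-m}|O|>\alpha v$, a contradiction.

Second, $E'\subseteq\mathcal P$. By (7), $|E\cap E'|\ge2v$. If $E'$ left $\mathcal P$, it would contain a point $p$ of depth exactly $\tau/2$. The set $p+\frac13((E\cap E')-p)$ has depths in $[\tau/3,\tau/2]$. It therefore lies in $E'\cap O'$ and misses $E$. Its volume is at least $2\cdot3^{-m}v$, contradicting (7).

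Thus $|E\triangle E'|\le\alpha v$. Now apply Lemma B.1(d), (4), and the fact that $\psi_\eta$ is $2$-Lipschitz. ∎

### B.3. Proof of Theorem 4.1

If $\Delta f_w\ne0$, then one of the two bodies is active at $w$. Deficits are symmetric, so we always call that body $A$.

**Part 1.** Apply Lemma B.1(d) after the optimal translation $x_0$, which has norm at most $C$. For all $w$,
$$|\Delta q_w^{v_0}-\langle w,x_0\rangle|\le C\,\mathrm{dist}(A,A').$$
(When the distance is not small, this is trivial.) Hence $|\Delta q_w^{v_0}|\le\max_i|\Delta q_{e_i}^{v_0}|+C\,\mathrm{dist}$. By (3) and (5) with $\Phi=\log|\cdot|$, we have $T_\pi[\mathrm{dist}^2]\le C$.

Rewards are nonnegative, so by (1) the process $Y_h=C-q_{e_i}^{v_0}(A_h(s_h))$ is a bounded nonnegative submartingale. Therefore $T_\pi[(\Delta q_{e_i}^{v_0})^2]\le2\sum_h\mathbb E[Y_{h+1}^2-Y_h^2]\le C$.

**Part 2.** The direction $u=w$ sees $(A,w)$. Apply Lemma B.2 and (6).

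**Part 4.** Let $w\in\Omega$ attain a nonzero maximum. Define
$$U=\{u:N_{A,w}(u-w)\le\tfrac1{48m}\},\qquad U_\Omega=\{u:N_{w_\Omega}(u-w_\Omega)\le\tfrac1{16m}\}.$$
The cap $B_0[w_\Omega,\tau]$ contains a ball of diameter $\tau$. Hence $N_{w_\Omega}\ge\|\cdot\|$ and $U_\Omega\subset\mathcal U$. Also $N_{A,w}\ge N_w\ge\frac12N_{w_\Omega}$, so $U\subseteq U_\Omega$. Every $u\in U$ sees $(A,w)$, by Lemma B.1(e).

The polar fact, (4) and Lemma B.1(b) give
$$|U|\ge c\eta^m/v,\qquad|U_\Omega|\le C\eta^m/\eta^{(m+1)/2}.$$
Averaging Lemma B.2 over $U$ gives
$$\max_{w\in\Omega}(\Delta f_w)^2\le\frac{C\eta v}{\eta^m}\int_{U_\Omega}\mathrm{def}_{\Phi_u}\,du.$$

It remains to bound (6) by $C\eta L$ on $U_\Omega$. Let $\pi$ be $H\eta$-optimal for $w'\in\Omega$, and let $x\in\mathcal R$ be within $\eta$ of $x(\pi)/H$ in $\ell_\infty$. The point $x+w'/\|w'\|$ has $w'$-depth at most $C\eta$ in $B_0$. Two applications of Lemma B.1(e), both centered at $w_\Omega$, show that its $u$-depth is at most $C\eta$ for every $u\in U_\Omega$. By additivity, the same bound holds for $x$ in $\mathcal R$, and hence for $x(\pi)/H$ in $\mathcal C^*/H$.

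**Part 3.** We build one potential whose deficit pays for all cells at once. Define
$$\zeta_A(x)=\min_{u\in\mathcal U}\{\Phi_u(A)-\langle u,x\rangle\},\qquad\chi(r)=\exp\min\Big\{0,\frac{r-\tau}{\eta L}\Big\},$$
and $\Psi(A)=\int\chi(\zeta_A(x))\,dx$. The function $\zeta$ is jointly concave in $(A,x)$, and $\chi$ is nondecreasing and log-concave. By Prékopa–Leindler, $\log\Psi$ is a potential of slope zero.

On $A$ we have $\zeta_A\ge-C\eta L$. At Euclidean distance $t>0$ from $A$ we have $\zeta_A\le C\eta-t$. Thus $c\le\Psi\le C$ on $\mathfrak K$, and (5) gives $T_\pi[\mathrm{def}_{\log\Psi}]\le C$.

In each cell with a nonzero maximum, choose a maximizer $w$. Let $F=A''[w,\lambda_0\eta]$, and let $S_w$ be $F$ contracted by $1/2$ toward its centroid. The set $F$ contains a translate of $\frac12A[w,\lambda_0\eta]$, so $|S_w|\ge cv$. By the centroid fact,
$$x\in S_w\text{ has $u$-depth $t$ in }A''\quad\Longrightarrow\quad F\subseteq A''[u,2(m+1)t].\tag{8}$$

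*Claim 1. For $x\in S_w$, any minimizer $u$ in $\zeta_{A''}(x)$ sees $(A,w)$.*

Let $t$ be the $u$-depth of $x$, and let $O''=A''[u,\tau]$. Comparing $u$ with $w$ gives
$$t+\eta\log|O''|\le\lambda_0\eta+\eta\log(\lambda^m|F|).\tag{9}$$
By (8) and Lemma B.1(a), $\eta\log(|F|/|O''|)\le2m(m+1)t/\lambda\le t/2$. Hence $t\le2(\lambda_0+m\log\lambda)\eta$. By (8) and the choice of $\lambda$, we get $F\subseteq A''[u,\tau/8]$.

The midpoint of a point of $A[w,\lambda_0\eta]$ and a point of $A'[w,0]$ lies in $F$. Additivity of depth now gives the first required inclusion.

Next, (9) gives $|O''|\le e^{\lambda_0}\lambda^m|F|$. The set $F$ is the top slab of $O''$ of $w$-thickness $\lambda_0\eta$, so the slab fact gives $O''\subseteq A''[w,\lambda_1\eta/2]$. Taking midpoints with a point of $A'[u,0]$ gives the second inclusion.

*Claim 2. Each point lies in at most $C$ of the sets $S_w$.*

Suppose $x\in S_w\cap S_{w'}$. By (8) and additivity of depth,
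$$B_0[w,\lambda_0\eta]\subseteq B_0[w',2(m+1)\lambda_0\eta],$$
and the same holds with $w$ and $w'$ exchanged. By Lemma B.1(a), the norms $N_w$ and $N_{w'}$ agree within a constant factor, and $N_w(w')\le C$. The same statements hold for the centers of their cells. The centers of all cells whose sets contain $x$ thus lie in an $N_w$-ball of radius $C$. By the greedy construction they are $c$-separated in this norm. A volume comparison proves the claim.

To finish, put
$$\tilde\zeta(x)=\min_{u\in\mathcal U}\big\{\tfrac12\Phi_u(A)+\tfrac12\Phi_u(A')-\langle u,x\rangle\big\}\le\zeta_{A''}(x).$$
On $S_w$, Claim 1 and Lemma B.2 give $\tilde\zeta\le\zeta_{A''}-c(\Delta f_w)^2/\eta$. We also have $-C\eta L\le\zeta_{A''}\le\tau$ there. Hence
$$\chi(\zeta_{A''})-\chi(\tilde\zeta)\ge\frac{c(\Delta f_w)^2}{\eta^2L}\quad\text{on }S_w.$$
Since $\tilde\zeta(\frac{x+x'}2)\ge\frac12\zeta_A(x)+\frac12\zeta_{A'}(x')$, Prékopa–Leindler and Claim 2 give
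$$\sqrt{\Psi(A)\Psi(A')}\le\int\chi(\tilde\zeta)\le\Psi(A'')-\frac{cv}{\eta^2L}\sum_\Omega\max_{w\in\Omega}(\Delta f_w)^2.$$
The sum is therefore at most $(CL\eta^2/v)\,\mathrm{def}_{\log\Psi}$. Apply $T_\pi$. ∎

### B.4. Proof of Theorem 6.1

Assume $K>K_0$, since otherwise the bound is trivial. Apart from the nets described below, we apply concentration to at most $K^C$ processes. Taking a large enough constant in the exponent $C\iota$ makes all the events hold together with probability $1-\delta$.

For a function $f$, write
$$\varepsilon_{j,h}(f)=f(s_{j,h+1})-P_hf(s_{j,h},a_{j,h}),\qquad R^I_{k,h}(f)=\sum_{j\in I,\,j<k}\varepsilon_{j,h}(f)^2.$$

**Step 1: coarse confidence.** Each $V_{k,h}$ or $\hat V_{u,h}$ is obtained by fixed sums, minima, maxima and clippings from $O(\iota^3)$ terms of the form $\phi^\top z\pm\sqrt{\phi^\top M\phi}$. All parameters have norm at most $K^C$. These functions therefore belong to a deterministic class with a $1/K$-net of logarithmic size $Cd^2\iota^4$.

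Passing to a net point changes $S_t$ in Lemma A.3 by at most $2/\sqrt K$. The regularization bias at level $b$ is at most $b\sqrt d\|f\|_\infty$. For $c_1$ large, the first bound of that lemma gives
$$\|\hat\mu_{k,h}(V)-\mu_h(V)\|_{\Lambda_{k,h}}\le\beta,\qquad\|\hat\theta_{k,h,i}-\theta_{h,i}\|_{\Lambda_{k,h}}\le\beta_r\tag{10}$$
for all $k,h,i$ and all $V$ in the class.

**Step 2: an error envelope.** Define $G_{H+1}=0$ and
$$G_h(s)=\max_a\min\big\{H,\ 4\beta\|\phi_h(s,a)\|_{K_0+1}+P_hG_{h+1}(s,a)\big\}.$$
For $k\le K_0$, (10) and backward induction give $G_h\le V_{k,h}$ and $Q_{k,h}\le P_hV_{k,h+1}+6\beta\|\phi\|_k$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011) and Lemma A.2 then give
$$\mathbb E_\rho G_1\le\frac1{K_0}\sum_{k\le K_0}\mathbb E_\rho V_{k,1}\le C\beta H\sqrt{d\iota/K_0}.$$
Applying Lemma A.2 to $V_{k,1}(s_{k,1})$ gives the same bound for $K_0^{-1}\sum_kG_1(s_{k,1})$.

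Backward induction also gives $|\hat V_{u,h}-V^*_{u,h}|\le2G_h$. Hence $d_\infty(\hat{\mathcal C}_h(s),\mathcal C_h(s))\le4G_h(s)$. By Hoeffding's inequality on a net of directions, the average of the sets $\mathcal C_1(s_{k,1})/H$ is within $C\sqrt{\iota/K_0}$ of $\mathcal C^*/H$.

Finally, $G_h(s_h)$ is a supermartingale under every policy, so Lemma A.2 controls its values in later episodes. For $c_2$ large we obtain
$$\mathbb E_\rho G_1\le\Pi^{-9},\qquad d_\infty(\mathcal R,\mathcal C^*/H)\le\Pi^{-9},$$
$$\sum_{k>K_0}\big(G_{h+1}(s_{k,h+1})+P_hG_{h+1}(s_{k,h},a_{k,h})\big)^2\le K\Pi^{-9}.\tag{11}$$

For $k>K_0$ let $e_{k,h}=Q_{k,h}-\langle w_k,\bar r_h\rangle-P_hV_{k,h+1}$. The clipping and (10) imply $|e_{k,h}|\le4\beta\|\phi\|_{K_0+1}$. By induction, $V_{k,h}$ is within $G_h$ of both $V^*_{w_k,h}$ and $V^{\pi_k}_{w_k,h}$. So $\pi_k$ is $(2\Pi^{-9}+2HZ^{-10})$-optimal for $\bar w_k$. In particular, Theorem 4.1(4) applies to $\pi_k$ at every scale
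$$\eta\ge\eta_*:=H^{-2/(m-1)}.$$

Let $F$ be a piece defined using $A_h$ in place of $\hat A_h$. We have $|A_h(s)\triangle\hat A_h(s)|\le CG_h(s)/H$. Lemma B.1(d), or boundedness when its hypothesis fails, gives $|\hat F-F|\le C\Pi G_h$. By (2), the residual is likewise at most $C\Pi G_h+CHZ^{-10}$ in absolute value. Thus (11) implies
$$R^I_{k,h}(\hat F-F)\le CK\Pi^{-7},\qquad R^I_{k,h}(\text{residual})\le CKZ^{-18}.\tag{12}$$

**Step 3: optimism.** Condition on the warm-up, which fixes the pieces and cells. The weights $\omega_j$ and membership in each data set are known before the corresponding transition. So Lemma A.3 applies with regressors $\sqrt{\omega_j}\phi_{j,h}$. For a piece $f=\hat F$ of scale $\eta$, it gives
$$\|\hat\mu_k^{I,b}(f)-\mu_h(f)\|_{\Sigma_k^{I,b}}\le C\sqrt\iota\min\Big\{b\sqrt{R^I_{k,h}(f)+Z^2},\ \eta H\sqrt d\Big\}.$$
At level $b=1$ all weights equal one. The second term then shows $|(\hat R_k^I)^{1/2}-(R_{k,h}^I)^{1/2}|\le CZ$. Hence the radii of the pieces are valid for $c_1$ large.

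For the residual, use the net from Step 1, the second bound of Lemma A.3, and (12). Its estimation error is at most $Cb\sqrt K$, so its radius is valid too.

Clipping to an interval that contains the true value preserves optimism and cannot increase the error. Therefore $0\le e_{k,h}\le H$. The usual telescoping argument and Lemma A.2 give
$$\mathrm{Reg}(K)\le HK_0+2\sum_{k>K_0}\sum_he_{k,h}(s_{k,h},a_{k,h})+CH^2\iota.\tag{13}$$
Each $e_{k,h}$ is at most $2\beta_r\|\phi\|_k$ plus the sum of the overshoots $\mathrm{UCB}(f)-P_hf$.

**Step 4: summing the overshoots.** Let $\ell^I_{k,h}=b^2$, where $b$ is the smallest level with $\|\phi_{k,h}\|_{(\Sigma_k^{I,b})^{-1}}\le b$. The level $b=1$ always qualifies. The overshoot at the played pair is at most $2b\beta^{I,b}(f)$.

At each level, the elliptical potential lemma gives
$$\sum_{k\in I}\min\big\{b^2,\|\phi_{k,h}\|^2_{(\Sigma_k^{I,b})^{-1}}\big\}\le Cd\iota.$$
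A sample with $\ell=b^2$ contributes $b^2/4$ to this sum at level $b/2$, unless $b$ is the last level, in which case $b^2\le1/K$. Therefore
$$\sum_{k\in I}\ell^I_{k,h}\le\Gamma:=Cd\iota^2.\tag{14}$$
The rewards and the residual together contribute at most $CH\Gamma\sqrt K$ to (13). It remains to treat one piece $F$. Put
$$R^I_h(w)=R^I_{K+1,h}(F_{w,h+1})+K\Pi^{-7}.$$
By Step 3 and (12), $\hat R^I_k+Z^2\le CR^I_h(\bar w_k)$.

*Scales $\eta\ge\eta_*$.* Define
$$X_{\Omega,h}=\max_{w\in\Omega}R_h^{I_{\rm all}}(w),\qquad Y_{\Omega,h}=\max_{w\in\Omega}R_h^{I_\Omega}(w).$$
By Jensen's inequality, the conditional mean of $\max_w\varepsilon_{k,h}(F_w)^2$ is at most $H^2$ times that of $\max_w(\Delta f_w)^2$. Parts 3 and 4 of Theorem 4.1, with Lemma A.2, give
$$\sum_{\Omega,h}X_{\Omega,h}\le CKH^2\iota\,\frac{\eta^2}v,\qquad\sum_{\Omega,h}Y_{\Omega,h}\le CKH^2\iota\,\frac{\eta^2v}{\eta^{(m+1)/2}}.$$
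The additive terms total at most $CK\Pi^{-5}$. They are absorbed because both right sides are at least $cK\Pi^{-2}$.

Let $z_{\Omega,h}=\sum_{k\in I_\Omega}\ell_{k,h}^{I_{\rm all}}$, so that $\sum_{\Omega,h}z_{\Omega,h}\le H\Gamma$. By (14) and Hölder's inequality, the piece contributes at most
$$\begin{aligned}
C\sqrt\iota\sum_{\Omega,h}\min\{z\sqrt X,\ \Gamma\sqrt Y\}
&\le C\sqrt{\iota\Gamma}\sum_{\Omega,h}z^{1/2}X^{1/4}Y^{1/4}\\
&\le C\Gamma\sqrt{\iota H}\Big(\sum X\Big)^{1/4}\Big(\sum Y\Big)^{1/4}\\
&\le C\iota^3d\sqrt{H^3K}\;\eta^{(7-m)/8}.
\end{aligned}$$
For $\eta_*\le\eta\le1$ the last factor is at most $H^{\gamma_m}$. The top piece is handled in the same way, since part 1 bounds both sums by $CKH^2$.

*Scales $\eta<\eta_*$.* Part 2 of Theorem 4.1 and Lemma A.2 give $\sum_hR_h^{I_{\rm all}}(w)\le CKH^2\eta$ for all $w\in\mathcal W$. Bound the minimum in the radius by the geometric mean of its two terms. By Hölder's inequality, the piece contributes at most
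$$\begin{aligned}
C\sqrt{\iota\eta H}\,d^{1/4}\sum_{k,h}(\ell_{k,h}^{I_{\rm all}})^{3/4}R_h^{I_{\rm all}}(\bar w_k)^{1/4}
&\le C\sqrt{\iota\eta H}\,d^{1/4}(H\Gamma)^{3/4}(K^2H^2\eta)^{1/4}\\
&\le C\iota^2d\sqrt{H^3K}\,(H\eta^3)^{1/4}.
\end{aligned}$$
Again the last factor is at most $H^{\gamma_m}$.

Summing over the $C\iota^2$ pieces in (13) proves the theorem. ∎

### B.5. Proof of Theorem 6.2

Notation in this subsection is local. Each preference has its own track through the MDP and its own small prize. Other tracks enter that prize state so often that their data carry little information about its perturbation.

**Preferences and rewards.** Let $\nu=m-1\ge7$. Let $N\ge2$ be the largest integer with $N^{2\nu}\le H/(400\nu)$. Put
$$\mathcal X=\{1,\dots,N\}^\nu,\qquad M=N^\nu,\qquad\kappa=\frac1{8\nu N^2},\qquad w_x=\Big(\frac x{\nu N},\,1-\frac{\|x\|_1}{\nu N}\Big).$$
For $y\in\mathcal X$, the affine function $x\mapsto\frac12+\kappa(2\langle x,y\rangle-\|y\|^2)$ takes values in $[3/8,3/4]$ on $\{x\ge0:\|x\|_1\le\nu N\}$. So there is $g_y\in[3/8,3/4]^m$ with
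$$\langle w_x,g_y\rangle=\tfrac12+\kappa\|x\|^2-\kappa\|x-y\|^2.$$
Present each $w_x$ for $K'=\lfloor K/M\rfloor$ episodes, and ignore any remaining episodes.

**Rounds.** Choose a prime $q$ with $N^{\nu-2}\le q^2\le4N^{\nu-2}$. Then $q\le M\le q^3$. Give each $x\in\mathcal X$ a distinct polynomial of degree at most two over $\mathbb F_q$. Each point of $\mathbb F_q^2$ defines a *group*, consisting of those $x$ whose graph contains that point. Every $x$ lies in $q$ groups, and two distinct elements share at most two groups.

Let $R=\lfloor H/(2q^2)\rfloor$ and $H_0=Rq^2\in[H/4,H/2]$. Divide the first $H_0$ stages into $R$ rounds. Each round lists all $q^2$ groups once, and $\mathcal G_h$ denotes the group of stage $h$.

**Dynamics.** The states are an initial hub $o$, tracks $t_y$ and prizes $z_y$. An action names a mode and a vector $a\in\{\pm1\}^n$, where $n=d-3M\ge3d/4$. The $3M$ modes are:

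- $\mathrm{rest}_y$, which pays $g_y$ and moves to $o$;
- $\mathrm{keep}_y$, which pays $g_y+\frac\kappa2\mathbf1$ and moves to $z_y$;
- $\mathrm{ride}_y$, which pays $g_y$ and moves to $t_y$, except as described below.

At the first stage of a round, all rest and ride modes are available from every state. Later in the round, $t_y$ forces $\mathrm{ride}_y$, while every other state allows all rest modes. After $H_0$, every state allows all rest modes. In addition, $z_y$ always allows $\mathrm{keep}_y$. An unavailable mode is replaced by a fixed available one.

Put $p=q^2/(4H)$ and $\alpha=c_3\sqrt{p/(qK')}$, with $c_3$ a small constant. Draw independent uniform vectors $\xi_{h,x}\in\{\pm1\}^n$ for $x\in\mathcal G_h$. When $y\in\mathcal G_h$, the mode $\mathrm{ride}_y$ has the following transitions.

| Next state | Probability |
|---|---|
| $z_y$ | $p/q+\alpha\langle\xi_{h,y},a\rangle$ |
| $z_x$, for $x\in\mathcal G_h\setminus\{y\}$ | $p\lVert x-y\rVert^2+\alpha\langle\xi_{h,x},a\rangle$ |
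| $o$ | $1/(8q)-\alpha\sum_{x\in\mathcal G_h}\langle\xi_{h,x},a\rangle$ |
| $t_y$ | the remainder |

The assumption on $K$ gives $\alpha n\le p/(2q)$, and $Mp\le1/8$. Each perturbation is therefore at most half its base probability. The probability of leaving a track during one round is at most $\frac18+3p\nu N^{\nu+2}\le\frac14$.

This is a linear MDP with features $(e_{\rm mode},a/\sqrt n)/\sqrt2$, where the second block is set to zero for deterministic transitions. Indeed, $\|\theta_{h,i}\|^2\le6M\le d$, and
$$\|\mu_h(f)\|^2\le2\big(3M+(2M\alpha n)^2\big)\|f\|_\infty^2\le d\|f\|_\infty^2.$$

**Gaps.** Fix the preference $w_x$ and subtract $\frac12+\kappa\|x\|^2$ from every reward. Only $\mathrm{keep}_x$ now pays a positive amount, so $V_h^*(z_x)=\frac\kappa2(H-h+1)$. For $y\ne x$, backward induction shows that $\mathrm{rest}_x$ dominates $\mathrm{keep}_y$, and hence $V_h^*(z_y)=V_h^*(o)$.

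At the end of a round, all states other than $z_x$ have a common value $F\ge0$. Starting the round with a rest mode, or with $\mathrm{keep}_y$ for $y\ne x$, yields at most $F$. Starting with $\mathrm{ride}_y$ for $y\ne x$ yields at most
$$F-\tfrac34\kappa q^2\|x-y\|^2+3p\|x-y\|^2\cdot\tfrac{\kappa H}2\le F.$$
Starting with $\mathrm{ride}_x$ costs nothing and enters $z_x$ with probability in $[3p/8,3p/2]$. It is therefore optimal from every state other than $z_x$.

From the hub, the optimal policy wins the prize with probability at most $3pR/2\le3/16$. Consequently
$$V_h^*(z_x)-V_h^*(o)\ge\kappa H/8\qquad(h\le H_0+1).$$
This gives two lower bounds on the Bellman gaps $V^*-Q^*$, whose expected sum is the regret.

- Call a round *wasted* if its first mode is neither $\mathrm{ride}_x$ nor $\mathrm{keep}_x$. Its gap is at least $\frac{3p}8\cdot\frac{\kappa H}8\ge\kappa q^2/100$.
- In mode $\mathrm{ride}_x$ with $x\in\mathcal G_h$, each coordinate with $a_j\ne\xi_{h,x,j}$ costs at least $\alpha\kappa H/4$.

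**Information.** From now on, expectations include the draw of $\xi$. Let $W$ be the total number of wasted rounds. If $\mathbb EW>K'/8$, the regret is at least $c\kappa q^2K'\ge cK/N^4$. Since $K\ge d^2H^4$ and $N^4\le H^{2/7}$, this implies the theorem. So assume $\mathbb EW\le K'/8$.

Flipping $\xi_{h,x,j}$ changes only the probabilities of $z_x$ and $o$, each by $2\alpha$. Bound KL divergence by $\chi^2$ divergence. A visit in mode $\mathrm{ride}_x$ contributes at most $C\alpha^2q/p$. A visit in mode $\mathrm{ride}_y$, with $y\in\mathcal G_h\setminus\{x\}$, contributes at most $C\alpha^2/(p\|x-y\|^2)$. The latter bound uses $qp\|x-y\|^2\le1$.

Average over $\xi$ and over the $q$ stages of a round whose groups contain $x$. By the chain rule, the average divergence between the two interaction laws is at most
$$\frac{C\alpha^2}p\Big(qK'+\frac{2K'}q\sum_{y\ne x}\|x-y\|^{-2}+q\,\mathbb EW\Big)\le\frac{C\alpha^2qK'}p=Cc_3^2.$$
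Here we used $\sum_{y\ne x}\|x-y\|^{-2}\le CN^{\nu-2}\le Cq^2$. For $c_3$ small, Pinsker's inequality makes the average total variation distance at most $1/4$.

**Counting mistakes.** For $x\in\mathcal G_h$, let $T_{h,x}\le K'$ count the episodes with preference $w_x$ that are in mode $\mathrm{ride}_x$ at stage $h$. An episode fails to be counted only if it wastes a round, wins the prize on its own track in an earlier round, or leaves the track in the current round. Hence
$$\mathbb ET_{h,x}\ge K'\big(1-\tfrac18-\tfrac3{16}-\tfrac14\big)=\tfrac7{16}K'.$$

Split $T_{h,x}=T^++T^-$ according to the sign of $a_j$. Fix all hidden signs except $\xi_{h,x,j}$, and let $\mathbb E_\pm$ refer to its two values. Since $0\le T^\pm\le K'$,
$$\mathbb E_+T^-+\mathbb E_-T^+\ge\tfrac12(\mathbb E_+T_{h,x}+\mathbb E_-T_{h,x})-K'\,\mathrm{TV}.$$
The average number of mistakes per hidden sign is thus at least $\frac12(\frac7{16}-\frac14)K'=\frac3{32}K'$. There are $RMqn$ hidden signs, so
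$$\mathbb E\,\mathrm{Reg}(K)\ge c\,RMqnK'\alpha\kappa H\ge c\,\kappa\sqrt{M/q}\;d\sqrt{H^3K}\ge cN^{(\nu-6)/4}d\sqrt{H^3K}.$$
Finally, $N\ge cH^{1/(2\nu)}$ and $(\nu-6)/(8\nu)=\gamma_m/2$. Some fixed $\xi$ attains at least this average. ∎
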